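# Robust and Prompt Linear Temporal Logic: The Price Depends on the Degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust Prompt-LTL (rPrompt-LTL) combines timing bounds with a semantics that has four nontrivial degrees of satisfaction. Neider, Weinert, and Zimmermann showed that its model checking problem is in PSpace and that its games are 2ExpTime-complete, as for full LTL. These bounds do not tell whether a user who asks for a lower degree faces an easier problem.

We determine the complexity of both problems for every degree. We consider the logic as originally defined (no next, until, or implication, and negation on atoms only), with the atomic propositions being part of the input. Games are 2ExpTime-complete for the two highest degrees, ExpSpace-complete for the third, and PSpace-complete for the fourth. Without the prompt operator, they are PSpace-complete for all degrees but the highest. Model checking is PSpace-complete for the three highest degrees and coNP-complete for the fourth, which closes a gap left in the original work.

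## 1 Introduction

Linear Temporal Logic (LTL) [13] can require that every request is answered. It cannot require that the waiting times are bounded, and it does not distinguish one unanswered request from infinitely many. Prompt-LTL [9] deals with the first issue by an operator $\Diamond_{\mathbf p}$, whose argument has to hold within $k$ steps for an existentially quantified bound $k$. Robust LTL [15] deals with the second by grading the always operator. The degrees $1111$, $0111$, $0011$, and $0001$ express that its argument holds always, almost always, infinitely often, and at least once.

Neider, Weinert, and Zimmermann [12] merged the two into rPrompt-LTL, whose temporal operators are eventually, prompt-eventually, and the robust always. They showed that the combination is "for free": model checking is in PSpace and solving games is 2ExpTime-complete, matching the bounds for LTL. They left the exact complexity of model checking open.

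Both problems take the desired degree as an input, but the lower bound for games uses only the highest one. It is inherited from LTL games with always and eventually [2], and so involves neither robustness nor promptness. This suggests the following question.

> *Does it get easier to synthesize or verify a system if one settles for a lower degree? And is promptness still free once the degree is fixed?*

Earlier work on fragments does not answer this. Without next and until, LTL model checking is coNP-complete [14]. It is also coNP-complete for prompt Muller formulas, whose only temporal operator is $\Box\Diamond_{\mathbf p}$ [3]. Games for LTL fragments were studied by Alur and La Torre [1], by Alur, La Torre, and Madhusudan [2], and by Marcinkowski and Truderung [10]. The latter proved that games for positive formulas with eventually as their only temporal operator are in PSpace, and that they become ExpSpace-hard when next is added. None of these game results covers prompt operators, and the standard way of eliminating them [9] introduces until. Finally, finitary games [5] require bounds to hold from some point onwards, as degree $0111$ does, but only for conditions of a fixed shape.

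### Our Contributions

We answer the question for every degree. See Table 1 for an overview.

| Degree | Model checking, prompt-free | Model checking | Games, prompt-free | Games |
|---|---|---|---|---|
| $1111$ | coNP | **PSpace** | 2ExpTime | 2ExpTime |
| $0111$ | coNP | **PSpace** | **PSpace** | **2ExpTime** |
| $0011$ | coNP | **PSpace** | PSpace | **ExpSpace** |
| $0001$ | coNP | coNP | PSpace | PSpace |

*Table 1: Complexity of rPrompt-LTL, with the propositions being part of the input. Each problem is complete for the class shown. Bold entries are the main results. The others are known or follow readily from known results.*

Thus, without timing bounds, tolerating finitely many violations lowers the complexity of solving games from 2ExpTime to PSpace. Promptness cancels this gain entirely at degree $0111$ and partly at degree $0011$. By the space hierarchy theorem, both increases are strict.

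In Section 3, we treat prompt-free formulas and the lowest degree. In Section 4, we show that an unknown timing bound can force the environment to maintain a memory, which settles model checking. Section 5 contains the main construction. At degree $0011$, it replaces the bound $k$ by an equivalent untimed game that can be solved in exponential space. In Section 6, we show that degree $0111$ is as hard as full Prompt-LTL. The two middle degrees also differ quantitatively: exponential bounds $k$ suffice at degree $0011$, while degree $0111$ can require doubly exponential ones.

## 2 Preliminaries

### 2.1 Robust Prompt Linear Temporal Logic

The formulas of rPrompt-LTL over a finite set $P$ of propositions are given by
$$\varphi ::= p \mid \neg p \mid \varphi\wedge\varphi \mid \varphi\vee\varphi \mid \Diamond\varphi \mid \Diamond_{\mathbf p}\varphi \mid \boxdot\varphi .$$
We omit the dots on the two eventually operators, as they behave classically at each degree. The size $|\varphi|$ is the number of distinct subformulas, and the *depth* is the nesting depth of temporal operators. A formula is *prompt-free* if it does not contain $\Diamond_{\mathbf p}$.

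Classical formulas are evaluated at positions of a trace $w\in(2^P)^\omega$ with respect to a bound $k\in\mathbb N$. The operators $\Diamond$ and $\Box$ include the present, and $\Diamond_{\mathbf p}\theta$ holds at $j$ if $\theta$ holds at one of $j,\dots,j+k$. For the degrees $\beta=1111,\,0111,\,0011,\,0001$, let $\varphi_\beta$ be obtained by replacing every $\boxdot$ with
$$\Box,\qquad \Diamond\Box,\qquad \Box\Diamond,\qquad \Diamond,$$
respectively. We regard $\Diamond\Box$ and $\Box\Diamond$ as single operators. By the bitwise definition of the semantics in [12, Section 3], the truth value of $\varphi$ on $w$ with bound $k$ is at least $\beta$ if and only if $\varphi_\beta$ holds at position $0$. This is all we use about the semantics. The fifth truth value, $0000$, imposes no requirement.

**Example 1.** At degree $0111$, the formula $\boxdot(\neg q\vee\Diamond_{\mathbf p}p)$ says that almost all requests $q$ are answered within $k$ steps. At degree $0011$, the formula $\boxdot(q\wedge\Diamond_{\mathbf p}p)$ says that infinitely many are.

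### 2.2 Games and Model Checking

A game graph has a finite vertex set $V=V_0\uplus V_1$, an edge set $E$ without terminal vertices, and a labeling $\lambda\colon V\to2^P$. Player 0 (she) moves at $V_0$ and Player 1 (he) moves at $V_1$. We evaluate formulas on arbitrary sequences of vertices via $\lambda$. For each fixed degree $\beta$, we consider two problems. In both, $P$ is part of the input.

**Problem 1 (Games).** Given a game graph, a vertex $v$, and a formula $\varphi$, are there a bound $k$ and a strategy of Player 0 such that all consistent plays from $v$ satisfy $\varphi_\beta$ with bound $k$? If so, we say that she wins.

**Problem 2 (Model checking).** This is Problem 1 restricted to $V_0=\emptyset$.

We rely on the following results.

- **(F1)** Model checking LTL formulas whose only temporal operators are $\Diamond$ and $\Box$ is in coNP [14].
- **(F2)** Games for formulas built from literals, $\wedge$, $\vee$, and $\Diamond$ are PSpace-hard [1, 10]. With $\Box$ in addition, they are 2ExpTime-hard [2].
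- **(F3)** For every degree, Problem 1 is in 2ExpTime and Problem 2 is in PSpace [12], building on [9, 16].
- **(F4)** Muller games, in which the winner depends on the set of vertices visited infinitely often, can be solved in polynomial space when the condition is given by a Boolean circuit [8, 11].

All auxiliary games below have Borel winning conditions and are therefore determined. Subwords are always scattered subwords. Given $\varphi$, we put $N=|\varphi|+1$. For nonempty $A\subseteq V$, the word $\widehat A$ consists of $N$ repetitions of a fixed enumeration of $A$.

## 3 Robustness without Promptness

We begin with the baseline against which we measure the cost of promptness.

**Theorem 1.** *For prompt-free formulas, model checking is coNP-complete at every degree. Solving games is 2ExpTime-complete at degree $1111$ and PSpace-complete at the other three degrees.*

The main task is the upper bound for games. Marcinkowski and Truderung [10] showed that, for positive winning conditions, Player 1 may always repeat his first choice at a vertex. This fails at degree $0111$, where he may have to alternate between two successors to violate $\Diamond\Box p\vee\Diamond\Box q$. We show instead that he can divide the play into at most $|V|$ Muller games.

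As $\Box\Diamond\theta$ is equivalent to $\Diamond\Box(\Diamond\theta)$, it suffices to treat degree $0111$. Fix a prompt-free $\varphi$, and let $W\subseteq V^\omega$ contain all sequences that satisfy $\varphi_{0111}$. Repeating a letter does not affect membership in $W$. For $x\in V^+$, let $W_x=\{\rho\mid x\rho\in W\}$. There are finitely many such sets, as $W$ is $\omega$-regular.

**Lemma 1.** *Let $x\in V^+$.*

1. *If $y$ is a subword of $z\in V^*$, then $W_{xy}\subseteq W_{xz}$.*
2. *If $z\in A^*$, then $W_{x\widehat Az}=W_{x\widehat A}$.*

*Proof.* Let $T(\rho)$ be the set of subformulas $\Diamond\theta$ and $\Diamond\Box\theta$ that hold on $\rho$. For a fixed $a\in V$, the truth of every subformula on $a\rho$ is a monotone function of $T(\rho)$. In particular, $T(a\rho)=f_a(T(\rho))$ for a monotone map $f_a$ with $f_a(T)\supseteq T$. This yields the first item.

Applying all $f_a$ with $a\in A$ in turn, $N$ times over, produces their least common fixed point above the argument. Applying some of these maps beforehand does not change that fixed point. Hence $T(\widehat Az\rho)=T(\widehat A\rho)$, which yields the second item. ∎

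Write $\mathrm{Win}(x,D,v)$ if Player 1 has a strategy from $v$ all of whose plays avoid $D\subseteq V$ and lie outside $W_x$. He wins the original game from $v$ if and only if $\mathrm{Win}(v,\emptyset,v)$.

For $v\in A\subseteq V\setminus D$, the *$A$-game* starts at $v$ and stops at the first vertex $u\notin A$. In that case, Player 1 wins if $\mathrm{Win}(x\widehat A,D\cup\{v\},u)$. He wins a play that stays in $A$ if it lies outside $W_{x\widehat A}$.

**Lemma 2.** *$\mathrm{Win}(x,D,v)$ holds if and only if Player 1 wins the $A$-game for some $A$ with $v\in A\subseteq V\setminus D$.*

*Proof.* Suppose he wins the $A$-game. He follows a winning strategy and, at an exit $u$, switches to a strategy witnessing $\mathrm{Win}(x\widehat A,D\cup\{v\},u)$. All resulting plays avoid $D$. They lie outside $W_x$, because Lemma 1 gives $W_{xz}\subseteq W_{x\widehat A}$ for all $z\in A^*$.

Conversely, let $\tau$ witness $\mathrm{Win}(x,D,v)$. Among the $\tau$-consistent play prefixes $y$ ending in $v$, choose one for which $W_{xy}$ is maximal. Let $A$ consist of $v$ and the letters of all words $z$ such that $yz$ is consistent with $\tau$ and ends in $v$. Then $A\cap D=\emptyset$. For a letter $a$ of such a word $z$, Lemma 1 and maximality give
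$$W_{xy}\subseteq W_{xya}\subseteq W_{xyz}=W_{xy}.$$
Also $W_{xyv}=W_{xy}$, since $y$ ends in $v$. So adding or removing a prefix from $A^*$ does not affect membership in $W_{xy}$. In particular, $W_{x\widehat A}\subseteq W_{xy\widehat A}=W_{xy}$.

Let Player 1 play from $v$ as $\tau$ does after $y$. Every resulting play lies outside $W_{xy}$, and hence outside $W_{x\widehat A}$, even after a prefix from $A^*$ is removed. It also avoids $D$. Finally, by the definition of $A$, it never returns to $v$ once it has left $A$. Thus, he wins the $A$-game. ∎

*Proof of Theorem 1.* We evaluate $\mathrm{Win}$ recursively using Lemma 2. The set $D$ grows with every call, so the recursion depth is at most $|V|$ and the words $x$ have polynomial length. For each $A$, we first compute and store the winners at the exits.

What remains is a Muller game. Indeed, let $I$ be the set of vertices occurring infinitely often in $\rho\in A^\omega$. By Lemma 1, removing a prefix of $\rho$ does not affect membership in $W_{x\widehat A}$, so assume $\rho\in I^\omega$. A structural induction then shows $T(\rho)=T(\widehat I^{\,\omega})$. So it suffices to test whether $x\widehat A\,\widehat I^{\,\omega}\in W$, which takes polynomial time. By (F4), the algorithm runs in polynomial space. The other claims about games follow from (F2) and (F3).

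Model checking is in coNP by (F1). For hardness, take a propositional formula in disjunctive normal form. Let each path choose a valuation, visiting a fresh proposition $p_\ell$ for every chosen literal $\ell$, and replace $\ell$ by $\Diamond p_\ell$ in the formula. All paths satisfy the result if and only if the original formula is valid. ∎

At the lowest degree, promptness is free.

**Theorem 2.** *At degree $0001$, rPrompt-LTL model checking is coNP-complete and solving games is PSpace-complete.*

*Proof.* Replace every $\Diamond_{\mathbf p}$ in $\varphi_{0001}$ by $\Diamond$. The result $\varphi'$ is weaker, and $\Diamond$ is its only temporal operator. Hence every play satisfying $\varphi'$ has a finite prefix that contains all required witnesses. For a strategy ensuring $\varphi'$, König's lemma bounds the length of the shortest such prefixes by some $k$. This strategy ensures $\varphi_{0001}$ with bound $k$. Now apply Theorem 1. ∎

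## 4 Model Checking

**Theorem 3.** *At the degrees $1111$, $0111$, and $0011$, rPrompt-LTL model checking is PSpace-complete. Hardness holds for formulas of depth two.*

Without next and until, a formula cannot relate consecutive steps of a computation. It can, however, detect two contradictory statements that are at most $k$ steps apart. We let Player 1 report the values of some variables over and over. He can then change a value only where the graph lets him stay silent about it for arbitrarily long. Changing one variable at a time in this way is reminiscent of reconfiguration problems [7]. We give the construction for two players, as we reuse it in Section 5.

A *program* has Boolean variables, initially $0$, and a finite control graph. Its instructions are assignments $x:=b$ with $b\in\{0,1\}$, branches on a variable, choices of a successor by a specified player, and `halt`. An execution yields valuations $\nu_0,\nu_1,\dots$, where $\nu_j$ is the valuation after $j$ assignments.

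A *goal* $\psi$ is either false or built from literals over the variables, $\wedge$, $\vee$, and $\Diamond$. Player 0 wins an execution if it does not halt, or if it halts and its finite sequence of valuations satisfies $\psi$.

**Lemma 3.** *From a program and a goal, one can construct in polynomial time a game graph, a vertex, and a formula $\varphi$ such that, at each of the degrees $1111$, $0111$, and $0011$, Player 0 wins the game if and only if she wins the program. If she has no choices in the program, then $V_0=\emptyset$.*

*Proof.* A *report* on $x$ is a vertex labeled with one of the propositions $[x{=}0]$ and $[x{=}1]$. In a *scan*, Player 1 visits one report of his choice for each variable in turn. An *$x$-free scan* skips $x$.

The game starts with fixed reports $[x{=}0]$ for all $x$. Each instruction is implemented by a scan, which is followed by

- for a choice, a vertex at which its owner selects the successor;
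- for a branch on $x$, a report on $x$ chosen by Player 1, which leads to the corresponding successor;
- for $x:=b$, as many $x$-free scans as Player 1 likes, and then a fixed report $[x{=}b]$, called a *write*;
- for `halt`, a sink labeled $\mathit{halt}$.

All vertices other than the choices of Player 0 belong to Player 1. Obtain $\psi'$ from $\psi$ by replacing the literals $x$ and $\neg x$ with $\Diamond_{\mathbf p}[x{=}1]$ and $\Diamond_{\mathbf p}[x{=}0]$, and let
$$\varphi=\boxdot\neg\mathit{halt}\ \vee\ \bigvee_{x,b}\Diamond\big([x{=}b]\wedge\Diamond_{\mathbf p}[x{=}1{-}b]\big)\ \vee\ \psi'.$$
At each of the three degrees, the first disjunct says that the sink is never reached. A report is *honest* if it agrees with the latest write to its variable at or before it, or with $0$ if there is none.

Suppose Player 0 wins the program, and let her copy a winning strategy. Choose $k$, linear in the number of variables, with two properties. First, the initial position and every write are followed by a complete scan within $k$ steps. Second, every report that is neither initial nor a write is at most $k$ steps after the previous report on the same variable.

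If some report is dishonest, then the first such report contradicts the previous one on its variable, and the second disjunct holds. If the sink is not reached, then the first disjunct holds. Otherwise, the play describes a halting execution that satisfies $\psi$. Let $t_0=0$ and let $t_j$ be the position of the $j$-th write. By induction, whenever a subformula of $\psi$ holds at $j$, its translation holds at $t_j$. So $\psi'$ holds.

Now suppose Player 1 wins the program, and let $k$ be arbitrary. He copies a winning strategy, reports honestly, and spends more than $k$ steps in the $x$-free scans before each write to $x$. This falsifies the first two disjuncts.

Let $j(t)$ be the number of writes at positions up to $t+k$. This function is nondecreasing, and $j(0)=0$. The window $[t,t+k]$ contains at most one write, and no earlier report in the window concerns the written variable. Hence all reports in the window agree with $\nu_{j(t)}$. By induction, whenever the translation of a subformula of $\psi$ holds at $t$, the subformula holds at $j(t)$. As $\psi$ fails, so does $\psi'$. ∎

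*Proof of Theorem 3.* Membership is (F3). A program without choices can simulate a polynomial-space Turing machine, halting if the machine rejects and looping if it accepts. Apply Lemma 3 with the goal false, for which the disjunct $\psi'$ is dropped. ∎

## 5 Synthesis at Degree 0011

**Theorem 4.** *Solving rPrompt-LTL games at degree $0011$ is ExpSpace-complete. If Player 0 wins such a game, then she wins with a bound $k\le2^{\mathrm{poly}(|V|,|\varphi|)}$.*

### 5.1 Lower Bound

ExpSpace equals alternating exponential time [4]. By the Cook–Levin construction, it is therefore ExpSpace-hard to evaluate succinct quantified 3-CNF formulas. These have variables $y_0,\dots,y_{2^n-1}$, quantified in this order. One circuit gives the quantifier of each variable, and another decides whether three given literals form a clause.

Programs of polynomial size can evaluate circuits and increment counters. Ours runs through all addresses $a<2^n$, stored in $c_1,\dots,c_n$. The player who owns $y_a$ stores its value in $c_0$, and then the flag $\mathit{valid}$ is switched on and off again.

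Afterwards, Player 1 chooses three literals. If they do not form a clause, the program loops. Otherwise, Player 0 selects one of them. Its satisfying value and its address are copied to $e_0,\dots,e_n$, the flag $\mathit{done}$ is set, and the program halts. The goal
$$\Diamond\Big(\mathit{valid}\wedge\bigwedge_{i=0}^n\big((c_i\wedge\Diamond(\mathit{done}\wedge e_i))\vee(\neg c_i\wedge\Diamond(\mathit{done}\wedge\neg e_i))\big)\Big)$$
says that the selected literal is true. So Player 0 wins if and only if the quantified formula is true, and Lemma 3 yields ExpSpace-hardness.

### 5.2 The Sketch Game

Fix a game graph and an initial vertex $v_I$. For the rest of this section, we write $\varphi$ for $\varphi_{0011}$ and $d$ for its depth. Its temporal operators are $\Diamond$, $\Diamond_{\mathbf p}$, and $\Box\Diamond$.

Following [10], a play is *persistent* if it always leaves each vertex of $V_1$ by the same edge. Lemma 3 indicates that Player 1 cannot be persistent throughout. We show that he can be persistent in rounds, revising his choices only after the play has used no new edge for a long time. A round is then summarized by a short list of vertex sets, and $\Diamond_{\mathbf p}$ comes to mean "before the round ends".

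A *segment* is a nonempty finite sequence of nonempty subsets of $V$. A *sketch* is an infinite sequence of segments. If their concatenation is $B_0B_1\cdots$, then a *point* is a pair $(i,u)$ with $u\in B_i$. At $(i,u)$, literals are evaluated in $\lambda(u)$, Boolean connectives are as usual, and

- $\Diamond\theta$ holds if $\theta$ holds at some point $(j,u')$ with $j\ge i$;
- $\Diamond_{\mathbf p}\theta$ holds if there is such a point in the same segment;
- $\Box\Diamond\theta$ holds if $\theta$ holds at infinitely many points.

The *sketch game* is played in rounds, the first of which starts at $v_I$. A state of a round is a pair $(H,u)$ with $H\subseteq E$. A round starting at $v$ has the initial state $(\emptyset,v)$. Let $R(H,u)$ be the set of vertices reachable from $u$ via $H$, including $u$. The moves are as follows.

- If $u\in V_1$ and $u$ has no outgoing edge in $H$, then Player 1 picks an edge leaving $u$.
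- Otherwise, Player 0 moves. She may pick an edge of $E\setminus H$ with source in $R(H,u)\cap V_0$. If $u$ has an outgoing edge in $H$, she may instead *close* the round at some $v'\in R(H,u)$, where the next round starts.

Picking an edge $e$ with target $u'$ leads to the state $(H\cup\{e\},u')$. A move is always available, and a round has at most $|E|$ picks. By induction, every vertex incident to $H$ reaches $u$ via $H$. Hence $R(H,u)$ is strongly connected via $H$, and only $u$ itself can lack an outgoing edge in $H$.

Let $R_0,\dots,R_t$ be the sets $R(H,u)$ of the successive states of a round. The round produces the segment $A\,R_0\cdots R_t$, where $A$ is a second copy of the last set of the previous round. In the first round, $A$ is omitted. Player 0 wins the sketch game if $\varphi$ holds at the point $(0,v_I)$.

### 5.3 Correctness

**Lemma 4.** *If Player 1 wins the sketch game, then Player 0 does not win the original game.*

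*Proof.* Let $\tau$ be winning in the sketch game and let $k$ be arbitrary. In the original game, Player 1 maintains the set $H$ of edges used in the current round. At one of his vertices, he repeats its outgoing edge in $H$ if there is one, and otherwise follows $\tau$. He interprets every new edge taken by Player 0 as her pick. After $dk+1$ consecutive moves along old edges, he considers the round closed at the current vertex. The current position then becomes the first one of the next round.

All these moves are legal in the sketch game, since the token stays in $R(H,u)$ between two picks. Thus, every resulting play comes with a sketch that violates $\varphi$.

The picks divide a round into stages, and the vertices of stage $i$ belong to $R_i$. The last stage has $dk+1$ positions. For $0\le c\le d$, define a map $\pi_c$ from positions to points with the same vertex:

- Positions of a stage $i<t$ are mapped to $R_i$.
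- The first $ck$ positions of the last stage are mapped to $R_t$.
- Its other positions are mapped to the copy of $R_t$ that opens the next segment.

Each $\pi_c$ is finite-to-one and nondecreasing in the index of the point.

We claim that a subformula of depth at most $d-c$ that holds at position $j$ with bound $k$ also holds at $\pi_c(j)$. We use structural induction, simultaneously for all $c$. All cases but $\Diamond_{\mathbf p}\theta$ follow directly from the properties just stated.

So let $\theta$ hold at $j'\in[j,j+k]$. If $\pi_c(j')$ lies in the segment of $\pi_c(j)$, it is the required witness. Otherwise, let $b$ be the first position after $j$ that $\pi_c$ maps to a later segment. Then $b$ is preceded by exactly $ck$ positions of a last stage, and $b\le j'<b+k$. So $j'$ is among the first $(c+1)k$ positions of that stage. Hence $\pi_{c+1}(j')$ lies in the last set of the segment of $\pi_c(j)$. As $\theta$ has depth at most $d-c-1$, it holds at this point.

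Since $\pi_0(0)=(0,v_I)$, the play violates $\varphi$ with bound $k$. ∎

For the converse, we need the following instance of the persistence theorem of Marcinkowski and Truderung [10]. For completeness we include a proof, by an interleaving argument in the style of [6].

**Lemma 5.** *Let $U\subseteq V^*$ be closed under taking superwords. If Player 1 can ensure from $v$ that no play prefix is in $U$, then he can do so by a strategy all of whose plays are persistent.*

*Proof.* We use induction on the number of vertices of $V_1$ with several successors. Player 1 has no choice until the first such vertex $s$ is reached, say with the prefix $xs$. Let $U'=\{y\mid xy\in U\}$, which he can avoid from $s$. For a successor $s'$ of $s$, let $G_{s'}$ be the graph in which $(s,s')$ is the only edge leaving $s$. If he can avoid $U'$ from $s$ in some $G_{s'}$, the induction hypothesis applies.

Otherwise, Player 0 can force $U'$ in every $G_{s'}$. She keeps one simulated play for each $s'$. Whenever Player 1 moves from $s$ to $s'$, she resumes that simulation until the token returns to $s$. Some simulation is infinite, so it has a prefix in $U'$. This prefix is a subword of a prefix of the actual play from $s$. Thus she forces $U'$ in the full graph, a contradiction. ∎

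**Lemma 6.** *If Player 0 wins the sketch game, then she wins the original game with a bound $k\le2^{\mathrm{poly}(|V|,|\varphi|)}$.*

*Proof.* An *embedding* of one word into another is a nondecreasing, letter-preserving map between their positions. It need not be injective.

Let $\sigma$ be winning in the sketch game, and consider a $\sigma$-consistent history after which a round starts at $v$. For each $\sigma$-consistent outcome $o$ of this round, with sets $R_0,\dots,R_t$ and closing vertex $v'$, put
$$z_o=\widehat{R_0}\cdots\widehat{R_t}\;\widehat{R_t}\;v'.$$
Let $U$ contain the words into which some $z_o$ embeds with its last letter mapped to a nonzero position. This set is closed under taking superwords.

*Player 0 can force $U$ from $v$.* Otherwise, Player 1 avoids $U$ by a persistent strategy, due to Lemma 5. Against this strategy, she can carry out a round in the graph. In state $(H,u)$, she tours $R(H,u)$ along edges of $H$ until $\widehat{R(H,u)}$ is embedded. This is possible by strong connectivity and persistence, and it takes no move if the set is $\{u\}$. If it is Player 1's turn, his strategy then supplies the next pick. If $\sigma$ picks an edge, she walks to its source and takes it. If $\sigma$ closes the round at $v'$, she repeats the tour and walks to $v'$. The result is a prefix in $U$, a contradiction.

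*She can do so in exponential time.* Every $z_o$ has length at most $\ell=(|E|+2)N|V|+1$. So membership of a prefix in $U$ depends only on its set of subwords of length at most $\ell+1$. Along a play, this set only grows, and so takes at most $(|V|+1)^{\ell+1}$ values. Consider the reachability game on pairs of a vertex and such a set. An attractor strategy never repeats a pair before reaching its target. Hence she forces $U$ within $K=|V|(|V|+1)^{\ell+1}$ moves.

*Her strategy in the original game.* She forces $U$ in this way. When the prefix first enters $U$, the last letter of some $z_o$ is mapped to the current position, so the token is at the closing vertex of $o$. She appends $o$ to the history and repeats the procedure from there. Every round takes between $1$ and $K$ moves.

Every resulting play comes with a sketch $B_0B_1\cdots$ that satisfies $\varphi$, and with an embedding of $\widehat{B_0}\widehat{B_1}\cdots$ into the play. Here, the second copy of $\widehat{R_t}$ in $z_o$ accounts for the first set of the next segment. Each segment is embedded into at most two consecutive rounds.

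Let $\mathrm{pos}(i,u,c)$ be the image of $u$ in the $c$-th repetition within $\widehat{B_i}$. We may assume $\mathrm{pos}(0,v_I,1)=0$. We claim that if $\theta$ holds at $(i,u)$ and has depth at most $N-c$, then it holds at $\mathrm{pos}(i,u,c)$ with bound $2K$.

Again, we use structural induction. For $\Diamond$ and $\Diamond_{\mathbf p}$, a witness $(j,u')$ yields the position $\mathrm{pos}(j,u',c+1)\ge\mathrm{pos}(i,u,c)$. It is at most $2K$ steps away if both points lie in one segment. For $\Box\Diamond$, infinitely many points yield infinitely many positions, because every round takes at least one move. The other cases are immediate. Hence the play satisfies $\varphi$ with bound $2K$. ∎

### 5.4 Solving the Sketch Game

Tracking the winning condition may take doubly exponentially many memory states. However, the memory changes only exponentially often along a play. Alur and La Torre [1] used this kind of property to obtain space bounds for LTL fragments.

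**Lemma 7.** *The winner of the sketch game can be determined in exponential space.*

*Proof.* Let $\Theta$ contain all $\theta$ such that $\Diamond\theta$ or $\Box\Diamond\theta$ is a subformula of $\varphi$. For $T,I\subseteq\Theta$, we evaluate formulas in a single segment $s$ *under $(T,I)$* by changing two clauses. Now $\Diamond\theta$ holds if $\theta\in T$ or there is a witness within $s$, and $\Box\Diamond\theta$ holds if $\theta\in I$. This evaluation is monotone in $T$ and $I$. Let $h_s(T,I)$ be the set of $\theta\in\Theta$ that hold at some point of $s$.

Consider a sketch $s_0s_1\cdots$. Let $T_j$ contain those $\theta\in\Theta$ that hold somewhere in $s_js_{j+1}\cdots$. These sets decrease to a limit $T_\infty$. Evaluation in $s_j$ under $(T_{j+1},T_\infty)$ agrees with truth in the sketch, so $T_j=T_{j+1}\cup h_{s_j}(T_{j+1},T_\infty)$. Define
$$M_1=\{(T,I)\mid \varphi\text{ holds at }(0,v_I)\text{ in }s_0\text{ under }(T,I)\},$$
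$$M_{j+1}=\{(T,I)\mid (T\cup h_{s_j}(T,I),\,I)\in M_j\}.$$
By induction on $j$, the set $M_j$ is upward closed, and the sketch satisfies $\varphi$ if and only if $(T_j,T_\infty)\in M_j$. Upward closure implies $M_j\subseteq M_{j+1}$. So the sequence changes at most $4^{|\Theta|}$ times and has a limit $M_\infty$.

We claim that the sketch satisfies $\varphi$ if and only if

$(\ast)$ there is an $I$ with $(I,I)\in M_\infty$ such that every $\theta\in I$ lies in $h_{s_j}(I,I)$ for infinitely many $j$.

If it satisfies $\varphi$, take $I=T_\infty$. Conversely, let $I$ be as in $(\ast)$. We show $I\subseteq T_\infty$ by induction on the size of $\theta\in I$. The evaluation of $\theta$ consults $I$ only about proper subformulas of $\theta$, and those in $I$ belong to $T_\infty$ by induction. By monotonicity, $\theta$ therefore holds in infinitely many segments of the sketch. Now upward closure gives $(T_\infty,T_\infty)\in M_\infty$, so the sketch satisfies $\varphi$.

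A state of a round, together with the segment built so far, has polynomial size. These objects and the completed rounds thus form a game graph of exponential size. For a current value $M$, we solve the following game on it. If a completed round changes $M$ to some $M'\supsetneq M$, the play stops, and its winner is determined recursively. Infinite plays are judged by $(\ast)$ with $M_\infty=M$.

This is a Muller condition given by a Boolean formula of exponential size. By (F4), each level of the recursion needs exponential space, and there are at most $4^{|\Theta|}+1$ levels. The first round, which determines $M_1$, is evaluated by exhaustive search. ∎

*Proof of Theorem 4.* Hardness was shown in Section 5.1. By Lemmas 4 and 6, Player 0 wins the original game if and only if she wins the sketch game, and then an exponential bound suffices. Lemma 7 yields membership in ExpSpace. ∎

## 6 Synthesis at Degree 0111

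**Theorem 5.** *Solving rPrompt-LTL games is 2ExpTime-complete at the degrees $0111$ and $1111$. Hardness holds for formulas $\boxdot\theta$ in which $\Diamond_{\mathbf p}$ is the only temporal operator of $\theta$.*

Membership is (F3). For hardness, the players repeat a finite game, and Player 1 may pause between repetitions. The pauses keep $\Diamond_{\mathbf p}$ from seeing the next repetition, and the repetitions turn one violation into infinitely many. For this to work, the winning condition of the finite game may use only one, outermost, always operator. To address tape cells, we borrow from Alur, La Torre, and Madhusudan [2] the idea of enclosing a cell between its address and the reversed address.

### 6.1 Construction

A *cyclic machine* is an alternating machine with $2^n$ initially blank cells, whose head moves right in every step and wraps around. In state $q$ reading $c$, the owner of $q$ chooses a new state and symbol from a nonempty set $\delta(q,c)$. The machine accepts if Player 0 can force a transition into an accepting state. For $n$ in unary, acceptance is 2ExpTime-hard. Indeed, 2ExpTime equals alternating exponential space [4], and a cyclic machine can write a fixed input and then simulate each step of an ordinary machine by sweeping over the tape.

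A play consists of *episodes*, an episode of *sweeps*, and a sweep of *cells*. Sweeps have alternating parities $r\in\{0,1\}$. Every vertex of a sweep is labeled with its parity, and the first one also with $\mathit{start}_r$.

An *$A$-block* is a marker $\#_A$ followed by an $n$-bit number, most significant bit first. If the $i$-th most significant bit has value $b$, its vertex is labeled $A_{i,b}$. A *$Z$-block* uses $\#_Z$ and $Z_{i,b}$, but lists the bits in reverse order. In a sweep of parity $r$, a cell is played as follows.

1. Player 1 produces an $A$-block. Player 0 may then stop the episode with the verdict $\mathit{succ}$.
2. Player 0 claims that the cell contains some symbol $c$. In the first sweep, $c$ has to be the blank. In later sweeps, Player 1 may stop with the verdict $(1-r,c)$.
3. The owner of the current state $q$ picks $(q',c')\in\delta(q,c)$, and a vertex labeled $\mathit{write}_{c'}$ is visited. If $q'$ is accepting, the episode stops with the verdict $\mathit{acc}$.
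4. Player 1 produces a $Z$-block. Player 0 may then stop with the verdict $\mathit{eq}$. Otherwise the next cell follows, in a new sweep if the number was $2^n-1$.

An episode begins in the initial state, with a fixed $Z$-block for $2^n-1$ preceding the first sweep. When it stops, a vertex labeled with the verdict is visited. Then Player 0 produces two numbers $a$ and $z$, using fresh labels $A'_{i,b}$ and $Z'_{i,b}$. Finally, the episode reaches the vertex $\mathit{end}$, where Player 1 may loop or start a new episode. The graph has polynomial size. In particular, of a number it only remembers whether all bits so far are $1$.

Let $\mathit{match}_{r,c}$ say that vertices of parity $r$ with the labels
$$A_{1,a_1},\dots,A_{n,a_n},\ \mathit{write}_c,\ Z_{n,a_n},\dots,Z_{1,a_1}\tag{1}$$
occur in this order, where $a_1\cdots a_n$ are the bits of $a$. This is a chain of nested eventualities. In it, the label $A_{i,a_i}$ is tested by $\bigvee_b(A_{i,b}\wedge\Diamond A'_{i,b})$, and $Z_{i,a_i}$ by $\bigvee_b(Z_{i,b}\wedge\Diamond A'_{i,b})$. Let $\chi$ be the conjunction of

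- **(C1)** $\Diamond\mathit{end}$;
- **(C2)** $\#_A\to\bigwedge_i\bigvee_b(\Diamond A_{i,b}\wedge\Diamond A'_{i,b})$ and $\#_Z\to\bigwedge_i\bigvee_b(\Diamond Z_{i,b}\wedge\Diamond Z'_{i,b})$;
- **(C3)** $\mathit{succ}\to(a\not\equiv z+1 \bmod 2^n)$ and $\mathit{eq}\to(a\ne z)$;
- **(C4)** $\mathit{start}_r\to\big(\bigvee_t\Diamond t\vee\bigvee_c(\Diamond(r,c)\wedge\mathit{match}_{r,c})\big)$ for $r\in\{0,1\}$, where $t$ ranges over the verdicts not of the form $(r,c)$.

The conditions in (C3) are written as positive Boolean combinations, of polynomial size, of the formulas $\Diamond A'_{i,b}$ and $\Diamond Z'_{i,b}$. All premises are atomic, so only atoms are negated. Let $\chi_{\mathbf p}$ be $\chi$ with every $\Diamond$ replaced by $\Diamond_{\mathbf p}$. The winning condition is $\boxdot\chi_{\mathbf p}$.

### 6.2 Correctness

**Lemma 8.** *Suppose that a sweep has cells $0,\dots,2^n-1$, and that both blocks of cell $j$ contain $j$. Then the pattern (1) occurs in the sweep if and only if $c$ is written in cell $a$.*

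*Proof.* If $c$ is written there, the pattern occurs within that cell. Conversely, suppose its first $n+1$ labels occur in cells $j_1\le\dots\le j_n\le j$. We show $j_i\ge a_1\cdots a_i0\cdots0$ by induction. The step is trivial if $a_i=0$. If $a_i=1$, then the right-hand side is the least number that is at least $a_1\cdots a_{i-1}0\cdots0$ and has $i$-th bit $1$. Hence $j\ge a$. Reading the $Z$-labels from the right, the symmetric argument bounds their cells from above by $a_1\cdots a_i1\cdots1$. Hence $j\le a$. ∎

*Proof of Theorem 5.* Call a finite episode $e$ *good* if $e\,\mathit{end}^\omega$ satisfies $\Box\chi$. The conclusions in (C2) and (C4) are positive combinations of eventualities, so only the last occurrence of each premise matters. Thus, (C2) says that $a$ and $z$ are the numbers in the last $A$-block and the last $Z$-block. Condition (C4) only constrains episodes with a verdict $(r,c)$, where it says that the pattern (1) occurs in the sweep before the last one.

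Suppose the machine accepts. Player 0 follows an accepting strategy and claims the true cell contents. At the first counting error of Player 1, she stops with $\mathit{succ}$ or $\mathit{eq}$. After every stop, she repeats the last two numbers correctly. Then all episodes are finite, and they are good by Lemma 8. By König's lemma, their length is bounded by some $k$. All witnesses for eventualities can be chosen within the current episode, and $\chi_{\mathbf p}$ holds trivially at $\mathit{end}$. So $\chi_{\mathbf p}$ holds at every position with bound $k$, and she wins even at degree $1111$.

Suppose the machine does not accept, and let $k$ be arbitrary. Player 1 counts correctly, follows a strategy that avoids acceptance, and stops exactly at the first false claim. Then no finite episode is good:

- The verdict $\mathit{acc}$ does not occur.
- The verdicts $\mathit{succ}$ and $\mathit{eq}$ lead to a violation of (C2) or (C3).
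- A verdict $(r,c)$ leads to a violation of (C2) or, by Lemma 8, of (C4).

After each episode, he waits at $\mathit{end}$ for $dk$ steps, where $d$ is the depth of $\chi$, and then starts a new one.

If some episode is infinite, then $\Diamond_{\mathbf p}\mathit{end}$ fails from then on. Otherwise, there are infinitely many episodes $e$, and each has a position at which $\chi$ fails in $e\,\mathit{end}^\omega$. The stronger formula $\chi_{\mathbf p}$ fails there as well. As it looks at most $dk$ steps ahead, it also fails at this position of the play. In both cases, $\Diamond\Box\chi_{\mathbf p}$ is violated. So Player 0 does not win even at degree $0111$. ∎

Prompt-LTL games are known to require doubly exponential bounds in the worst case [16]. We can now identify the degree at which this starts.

**Corollary 1.** *At the degrees $0001$ and $0011$, a bound $2^{\mathrm{poly}(|V|,|\varphi|)}$ suffices whenever Player 0 wins. At the degrees $0111$ and $1111$, there are games of size polynomial in $n$ that she wins, but only with bounds $2^{2^{\Omega(n)}}$.*

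*Proof.* The first claim follows from Theorem 4, since $\varphi_{0001}$ has no always operator and hence means the same at every degree.

For the second, use a deterministic cyclic machine that counts in binary on its tape and accepts after $2^{2^{\Omega(n)}}$ steps. Let Player 1 count correctly, stop exactly at false claims, and pause as above. Then every good episode contains the whole computation. For a smaller bound $k$, the formula $\Diamond_{\mathbf p}\mathit{end}$ fails at the start of each good episode. As shown above, $\chi_{\mathbf p}$ also fails in every other finite episode, and throughout an infinite one. ∎

## 7 Conclusion

We determined the complexity of model checking and of solving games for rPrompt-LTL at every degree, with and without the prompt operator. Measured against full LTL, promptness can be added to robustness for free [12]. Measured at a fixed degree, it raises the complexity of games from PSpace to ExpSpace at degree $0011$ and to 2ExpTime at degree $0111$. It also raises the complexity of model checking from coNP to PSpace at all degrees but the lowest.

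Several questions remain. Our lower bounds use an unbounded number of propositions, and we do not know whether they all hold for a fixed set. The proof of Theorem 5 nests prompt-eventually operators to linear depth, while Lemma 3 applies them to atoms only. Under the latter restriction, games at degree $0111$ are therefore ExpSpace-hard and in 2ExpTime, and we leave their exact complexity open. Finally, the sketch game decides whether some bound exists, but does not yield the least one. It would be interesting to know how the cost of computing that bound depends on the degree.
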